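# Hilbert Space Constants for Systems of Variational Inclusions with Well-Conditioned Operators in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitz, $\nu$-strongly accretive mapping of a real Banach space into itself. We prove that the Hilbert space estimate $\operatorname{Lip}(I-\rho T)\le\sqrt{1-2\rho\nu+\rho^2L^2}$ holds with no assumption on the norm, provided that $0\le\rho L\le R<2+\sqrt2$ and that $L/\nu$ is below a constant greater than $1$ depending only on $R$. The number $2+\sqrt2$ is best possible. The estimate can fail at $\rho=2\nu/L^2$ when $L/\nu$ is large, but it always holds up to the factor $\sqrt{2L/(L+\nu)}$. We deduce existence and convergence theorems in arbitrary Banach spaces for a cyclic system of variational inclusions of Wan, Chen, Sun, and Yuan. For well-conditioned operators of comparable size, the resulting condition is optimal for cycles of even length with equal constants.

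## 1. Introduction

Variational inclusions with relaxed cocoercive operators are usually solved by showing that a map of the form $I-\rho T$ is a contraction. For $L$-Lipschitz, $\nu$-strongly monotone mappings of a Hilbert space, the best general bound for its Lipschitz constant is
$$H(\rho)=\sqrt{1-2\rho\nu+\rho^2L^2}. \tag{1.1}$$
In a $q$-uniformly smooth Banach space, Xu's inequality [2] gives $(1-q\rho\nu+c_q\rho^qL^q)^{1/q}$ instead, where $c_q$ depends on the space. In [1], Wan et al. used this bound to solve a cyclic system of $n$ inclusions. Their hypothesis cannot be satisfied when $q=2$ and $c_2\ge4/3$, for example in $L^p$ with $p\ge7/3$ (Remark 4.2).

For arbitrary norms on $\mathbb R^d$, Davydov et al. [4, Lemma 19] obtained the bound $e^{-\rho\nu}+e^{\rho L}-1-\rho L$. It exceeds $3/4$ for every step, even when $\nu=L$. In Banach algebra theory, Sinclair [5] proved that the norm of a hermitian element equals its spectral radius, a fact closely related to the Bernstein–Szegő inequality of Duffin and Schaeffer [6]. Crabb et al. [7] studied norm estimates under other restrictions on the numerical range. These are the closest precedents that we know for our approach.

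We determine here how far the estimates of [1] can be improved. For well-conditioned operators and steps $\rho L\le R<2+\sqrt2$, the exact bound (1.1) holds in every Banach space (Theorem 3.1). The admissible condition number comes from a compactness argument and is not explicit. We also obtain (1.1) at explicit steps, including $2\nu/L^2$, whenever $L/\nu=\sec(\pi/m)$ with $m\ge3$ an integer. Section 4 applies these estimates to the system of [1]. Section 5 shows that the restrictions on the step and on the condition number are both needed. Section 6 treats the forward–backward method.

## 2. Preliminaries

Let $E$ be a real Banach space with normalized duality mapping $J$. Recall that an $m$-accretive operator $M$ has single-valued nonexpansive resolvents $(I+\rho M)^{-1}$ defined on all of $E$.

*Definition 2.1.* For $0<\nu\le L$, write $T\in\mathcal A(\nu,L)$ if $T:E\to E$ is $L$-Lipschitz and, for all $x,y\in E$, some $j\in J(x-y)$ satisfies
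$$\langle Tx-Ty,j\rangle\ge\nu\|x-y\|^2. \tag{2.1}$$
We call $\theta=\arccos(\nu/L)$ the *angle* of the class. Thus $H(\rho)=|1-\rho Le^{i\theta}|$.

The system of [1] asks for $x_1,\dots,x_n\in E$, with $x_{n+1}=x_1$, such that
$$0\in x_j-g_j(x_{j+1})+\rho_j\big(A_j(x_{j+1})+M_j(x_j)\big),\qquad j=1,\dots,n. \tag{2.2}$$
Here $\rho_j>0$ and $M_j$ is $m$-accretive. In [1], $A_j$ has a second argument, but the assumption $\|A_j(x,y)-A_j(\tilde x,\tilde y)\|\le\tau_j\|x-\tilde x\|$ made there forces $A_j$ to be independent of it.

*Remark 2.2.* In [1], $g_j$ is $\iota_j$-Lipschitz and $(a_j,b_j)$-relaxed cocoercive, meaning that
$$\langle g_jx-g_jy,J_q(x-y)\rangle\ge-a_j\|g_jx-g_jy\|^q+b_j\|x-y\|^q,$$
where $J_q(x)=\|x\|^{q-2}J(x)$. Likewise, $A_j$ is $\tau_j$-Lipschitz and $(\mu_j,\nu_j)$-relaxed cocoercive. Put $\beta_j=b_j-a_j\iota_j^q$ and $\beta_j'=\nu_j-\mu_j\tau_j^q$. If these numbers are positive, then $g_j\in\mathcal A(\beta_j,\iota_j)$ and $A_j\in\mathcal A(\beta_j',\tau_j)$ (compare [3]). The solvability condition of [1, Theorem 3.4] is
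$$\prod_{j=1}^nK_j<1,\qquad K_j=(1-q\beta_j+c_q\iota_j^q)^{1/q}+(1-q\rho_j\beta_j'+c_q\rho_j^q\tau_j^q)^{1/q}, \tag{2.3}$$
where $c_q$ is a constant for which $\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+c_q\|y\|^q$ on $E$.

The next lemma reduces our estimates to linear operators. Its averaging argument goes back to Lindenstrauss [8].

**Lemma 2.3.** *Let $T\in\mathcal A(\nu,L)$ and $x,y\in E$. There is a linear operator $z$ on $E^*$ with $\|z\|\le L$ and $\|e^{-tz}\|\le e^{-\nu t}$ for $t\ge0$, such that*
$$\|x-y-\rho(Tx-Ty)\|\le\|I-\rho z\|\,\|x-y\|\qquad(\rho\ge0).$$

*Proof.* For a $C^1$ curve $w$, one has $\frac d{dt}\|w\|^2=2\langle w',j\rangle$ for almost every $t$ and all $j\in J(w(t))$ [9]. Hence the flow of $u'=-Tu$ is $e^{-\nu t}$-Lipschitz at time $t$. Differentiating at $t=0$ shows that (2.1) holds for every $j\in J(x-y)$, for every pair of points.

Let $V\ni x,y$ be a finite-dimensional subspace and let $\epsilon>0$. Convolve $T|_V$ with a smooth probability density supported in the $\epsilon$-ball of $V$. Let $B:V\to E$ be the average of the derivative of this convolution over the segment $[y,x]$. Then
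$$\|B\|\le L,\qquad \|B(x-y)-(Tx-Ty)\|\le2L\epsilon,$$
and $\langle Bv,j\rangle\ge\nu\|v\|^2$ for $v\in V$ and $j\in J(v)$.

Define $\langle v,z\xi\rangle=\lim\langle Bv,\xi\rangle$ along an ultrafilter for which $V$ exhausts $E$ and $\epsilon\to0$. Then $\|z\|\le L$ and $\langle x-y,z\xi\rangle=\langle Tx-Ty,\xi\rangle$, which gives the last assertion. For $h>0$ and norm-attaining $\xi$, we have $\|\xi+hz\xi\|\ge(1+h\nu)\|\xi\|$. Such functionals are dense [10], so this holds for all $\xi$. Finally, use $e^{-tz}=\lim_N(I+tz/N)^{-N}$. □

## 3. Lipschitz Estimates

**Theorem 3.1.** *Let $E$ be any real Banach space, and let $T\in\mathcal A(\nu,L)$, with angle $\theta$.*

(i) *For each $0<R<2+\sqrt2$ there is $\theta(R)>0$, depending only on $R$, such that*
$$\operatorname{Lip}(I-\rho T)\le H(\rho) \tag{3.1}$$
*whenever $\theta\le\theta(R)$ and $0\le\rho L\le R$.*

(ii) *Inequality (3.1) also holds if $\theta=\pi/m$ and $\rho L=\sin(l\theta)/\sin((l+1)\theta)$, where $l,m$ are integers with $1\le l\le m-2$. In this case it is strict if $T\in\mathcal A(\nu',L)$ for some $\nu'>\nu$.*

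(iii) *For all $\theta$ and all $\rho\ge0$, $\operatorname{Lip}(I-\rho T)\le\sec(\theta/2)H(\rho)$.*

Equality holds in (3.1) for multiplication by $Le^{i\theta}$ on the Euclidean plane. Two special cases deserve mention.

(I) For small $\theta$, and for $\theta=\pi/m$ with $m\ge3$, the map $I-2\nu L^{-2}T$ is nonexpansive.

(II) For small $\theta$, and for $\theta=\pi/m$ with $m\ge4$ even, $\operatorname{Lip}(T-\nu I)\le\sqrt{L^2-\nu^2}$.

We first set up the proof. Assume that $L=1$ and $\theta>0$; the case $\theta=0$ follows from (iii) by a limit. Write
$$b=\cos\theta,\quad s=\sin\theta,\quad z_0=e^{i\theta},\quad W_{k,t}(\zeta)=\zeta^ke^{-t(\zeta-b)},\quad \ell_\psi(\zeta)=\frac{\sin(\psi+\theta)-\zeta\sin\psi}{s}.$$
Note that $\ell_\psi(z_0)=e^{-i\psi}$. The formula $\rho=\sin\phi/\sin(\phi+\theta)$ maps $\phi\in[0,\pi-\theta)$ increasingly onto $[0,\infty)$, and $1-\rho\zeta=H(\rho)\ell_\phi(\zeta)$.

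By Lemma 2.3, it suffices to bound $\|\ell_\phi(z)\|$ for a linear operator $z$ with $\|W_{k,t}(z)\|\le1$ for all integers $k\ge0$ and real $t\ge0$. Replacing $z$ by $(1-\delta)z+\delta\frac{1+b}2I$ and later letting $\delta\to0$, we may assume that $\|z\|<1$ and that the spectrum of $z$ lies in
$$\Omega=\{\zeta:|\zeta|<1,\ \operatorname{Re}\zeta>b\}.$$

Fix a unit vector $v$ and a unit functional $\xi$, and put $F(f)=\langle f(z)v,\xi\rangle$. Define the *phase* $\psi=\phi+k\theta-st$ and the bounded functions
$$P(k,t)=1-F(W_{k,t}\ell_\psi),\qquad G(k,t)=F\big(W_{k,t}\cdot(\zeta^2-2b\zeta+1)\big).$$
Inequality (3.1) will follow once $P(0,0)\ge0$ for all $v,\xi$. Let $Sf(k)=f(k+1)$ and $\Delta=S-I$. Direct calculation gives
$$\partial_tP=-\frac{\sin\psi}{s}G,\qquad \Delta P=\frac{\sin(\psi+\theta)}{s}G,\qquad \partial_tG=(b-S)G. \tag{3.2}$$
Extending $F$ complex-linearly, we also have
$$P=1-\operatorname{Re}Z,\qquad Z(k,t)=\frac{e^{-i\phi}}{is}F\big((\zeta/z_0)^ke^{-t(\zeta-z_0)}(\zeta-\bar z_0)\big). \tag{3.3}$$
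Since $\partial_tZ=-z_0\Delta Z$, it follows that
$$\partial_t^2P+2b\,\Delta\partial_tP+\Delta^2P=0. \tag{3.4}$$

Call $(k,t)$ *terminal* if $\sin\psi\sin(\psi+\theta)=0$. At such a point $\ell_\psi$ is $\pm1$ or $\pm\zeta$, so $P\ge0$. Elsewhere put $\lambda=\sin\psi/\sin(\psi+\theta)$. This is negative exactly when $\psi$ lies in one of the *windows* $(\pi-\theta,\pi)+\pi\mathbb Z$.

Consider a random particle whose coordinate $t$ increases at unit speed outside the windows and decreases at unit speed inside them. Its coordinate $k$ jumps to $k+1$ at rate $|\lambda|$. The particle stops at a terminal point. It also stops if it is in a window with $t=0$, and we then say that it *exits*.

**Lemma 3.2.** *The value of $P$ at the starting point is the expectation of its value at the stopping point, the latter value being taken as $1$ if the particle never stops.*

*Proof.* Between jumps, the phase moves away from the pole of $\lambda$ and toward a multiple of $\pi$. Thus each flight lasts at most $\pi/s$ and has a bounded jump rate. By (3.2), $\partial_tP+\lambda\Delta P=0$. Variation of constants shows that the values of $P$ after successive flights form a bounded martingale. If the particle never stops, then $k\to\infty$, and $P\to1$ because $\|z\|<1$. Apply bounded convergence. □

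*Proof of Theorem 3.1(ii) and (iii).* In a window, the triangle inequality gives $\|\ell_\psi(z)\|\le\sec(\theta/2)$. Lemma 3.2 therefore yields $P(0,0)\ge1-\sec(\theta/2)$, which proves (iii).

In (ii) we have $\phi=l\theta$. At $t=0$ the phase belongs to $\theta\mathbb Z$, which meets no window. The particle cannot exit, so $P(0,0)\ge0$. With a positive probability depending only on $l,m$, it reaches $(0,\phi/s)$ without jumping. Under the stronger hypothesis, $P\ge1-e^{-(\nu'-\nu)\phi/s}$ at that point in the limit $\delta\to0$. This gives a strict bound independent of $z,v,\xi$. □

For (i), we must control the exits. Put
$$\alpha=\frac{\pi}{\pi-\theta},\qquad \|f\|_*=\sum_{k\ge0}\frac{|f(k)|}{(1+k)^{1+\alpha}},\qquad \varepsilon(k)=\sup_{t\ge2}\max\{-P(k,t),0\},$$
$$D=\max\{|P(k,t)|+|G(k,t)|:0\le k\le32,\ 0\le t\le3\}.$$
Below, $C$ and $c$ denote positive absolute constants.

**Lemma 3.3.** *If $\theta$ is below a suitable absolute constant, then*
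$$\|\varepsilon\|_*\le C\theta D,\qquad \|\Delta^{32}G(\cdot,t)\|_*\le C\theta^2(1+t)^3D\quad(t\ge0).$$

*Proof.* We may assume that $\alpha<3/2$. Then $\|S^jf\|_*\le(1+j)^3\|f\|_*$. Let
$$y(t)=\|P(\cdot,t)\|_*+\|\partial_tP(\cdot,t)\|_*<\infty.$$
Equation (3.4) and Gronwall's inequality give $y(t')\le Cy(t)$ for $|t-t'|\le2$. For $0<h\le1/4$, Taylor's formula gives
$$h\|\partial_tP(\cdot,t)\|_*\le\|P(\cdot,t+h)\|_*+\|P(\cdot,t)\|_*+Ch^2y(t).$$
Fixing a small absolute $h$ and integrating, we obtain
$$y(t)\le C\int_{1/4}^{3/4}\|P(\cdot,t+r)\|_*\,dr. \tag{3.5}$$

*Step 1: exits from $t\ge2$ are rare.* The particle visits windows in increasing order, each at most once. A visit lowers $t$ by less than $\theta/s<2$. Suppose that it starts with $t\ge2$ and exits in its $w$th window. Then $w\ge2$, it spends time less than $2w$ outside windows, and it makes at most $\pi w/\theta$ jumps.

Between consecutive windows, it makes at least $\pi/\theta-3\ge2/\theta$ jumps from phases in $(0,\pi-2\theta]+\pi\mathbb Z$. At these phases $\lambda\le2$. Thus it makes at least $w/\theta$ jumps of rate at most $2$ within time $2w$. The probability of this is at most
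$$\Pr\{\operatorname{Poisson}(4w)\ge w/\theta\}\le(4e\theta)^{w/\theta}.$$
By Lemma 3.2,
$$\varepsilon(k)\le\sum_{w\ge2}(4e\theta)^{w/\theta}\sum_{0\le j\le\pi w/\theta}|P(k+j,0)|.$$
Consequently, for small $\theta$,
$$\|\varepsilon\|_*\le\sum_{w\ge2}(4e\theta)^{w/\theta}(1+\pi w/\theta)^4\,y(0)\le\theta^2y(0). \tag{3.6}$$

*Step 2: polynomial growth.* For $\zeta\in\Omega$, both $1-\zeta/z_0$ and $\zeta-z_0$ have positive real part. The second is $e^{-i(\pi-\theta)}$ times the first. Hence their principal powers satisfy
$$(1-\zeta/z_0)^\alpha+(\zeta-z_0)^\alpha=0. \tag{3.7}$$

Write $(1-u)^\alpha=\sum d_ju^j$. Then $d_0=1$, $d_1=-\alpha$, and $\sum d_j=0$. Since $1/\Gamma(-\alpha)$ is positive and comparable to $\theta$, we have
$$c\theta(1+j)^{-1-\alpha}\le d_j=\frac{\Gamma(j-\alpha)}{\Gamma(-\alpha)\,j!}\le C\theta(1+j)^{-1-\alpha}\qquad(j\ge2).$$

Fix $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$ and $\eta=1$ on $[1/4,3/4]$. Define
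$$\chi(r)=\frac1{\Gamma(2-\alpha)}\int_0^r(r-r')^{1-\alpha}\eta''(r')\,dr'.$$
Its Laplace transform is $\hat\chi(p)=p^\alpha\hat\eta(p)$, and $|\chi|\le C$ on $[0,1]$. For $r\ge1$, integration by parts gives
$$\chi(r)=\frac1{\Gamma(-\alpha)}\int_0^1(r-r')^{-1-\alpha}\eta(r')\,dr'\ge c\theta r^{-3}.$$
In particular $\chi$ is integrable, $\int_0^\infty\chi=0$, and $\int_1^\infty\chi\le C$.

By (3.3), (3.7), and the holomorphic functional calculus,
$$\sum_{j\ge0}d_j\int_0^1\eta(r)P(k+j,t+r)\,dr+\int_0^\infty\chi(r)P(k,t+r)\,dr=0.$$
Take $t\ge2$ and $k\in\{0,1\}$. The terms with $j\ge2$, and the part of the last integral with $r\ge1$, have positive weights. Applying $|P|\le P+2\varepsilon$ to them yields
$$\begin{aligned}
&\theta\sum_{j\ge2}\int_0^1\frac{\eta(r)|P(k+j,t+r)|}{(1+j)^{1+\alpha}}\,dr+\theta\int_1^\infty\frac{|P(k,t+r)|}{r^3}\,dr\\
&\qquad\le C\int_0^1\big(|P(k,t+r)|+|P(k+1,t+r)|\big)\,dr+C\|\varepsilon\|_*.
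\end{aligned}\tag{3.8}$$

Let $U(t)=\int_0^1(|P(0,t+r)|+|P(1,t+r)|)\,dr$. From (3.5) and (3.8) with $k=0$,
$$y(t)\le C\theta^{-1}\big(U(t)+\|\varepsilon\|_*\big)\qquad(t\ge2). \tag{3.9}$$
Taking $t=2$ and using (3.6) gives $y(0)\le C\theta^{-1}D+C\theta y(0)$. For small $\theta$, therefore, $y(0)\le C\theta^{-1}D$ and $\|\varepsilon\|_*\le C\theta D$.

The second term of (3.8), used with $t=2$ and $k=0,1$, now shows that $U(t)\le C\theta^{-1}t^3D$ for all $t\ge2$. Hence (3.9) gives
$$y(t)\le C\theta^{-2}(1+t)^3D\qquad(t\ge0). \tag{3.10}$$

*Step 3: smoothing.* Since $|\sin\psi|+|\sin(\psi+\theta)|\ge s$, (3.2) implies $\|G(\cdot,t)\|_*\le Cy(t)$. Put $\sigma=\theta^{-2}$. The last equation of (3.2) gives
$$G(\cdot,t)=e^{\sigma(1-b)}e^{\sigma\Delta}G(\cdot,t+\sigma),\qquad \sigma(1-b)\le1/2.$$

If $N_h$ is Poisson with mean $h$, then
$$\Delta e^{h\Delta}f(k)=\mathbb E\big[(N_h/h-1)f(k+N_h)\big]. \tag{3.11}$$
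The coefficients of this operator, as a series in $S$, have absolute sum at most $h^{-1/2}$. Write
$$\Delta^{32}e^{\sigma\Delta}=(\Delta e^{\sigma\Delta/32})^{32}=\sum r_jS^j.$$
Then $\sum|r_j|\le C\sigma^{-16}$, while the sixth moment of $N_\sigma$ gives $\sum|r_j|(1+j)^6\le C\sigma^6$. By Cauchy–Schwarz, $\sum|r_j|(1+j)^3\le C\sigma^{-5}$. Combining this with (3.10),
$$\|\Delta^{32}G(\cdot,t)\|_*\le C\sigma^{-5}\cdot\sigma(1+t+\sigma)^3D\le C\theta^2(1+t)^3D.\qquad\square$$

*Proof of Theorem 3.1(i).* Choose $\kappa_1\in(\sqrt2,2)$ with $\kappa_1/(\kappa_1-1)>R$. For small $\theta$, the range $\rho\le R$ corresponds to phases $\phi\le\pi-\kappa_1\theta$.

It suffices to treat $\phi=\pi-\kappa\theta$ with $\kappa\in[\kappa_1,\kappa_1+1]$. Indeed, for smaller $\phi$ we may stop the particle when its phase first enters this interval of length $\theta$. It cannot reach a window earlier, and $\|\ell_\psi(z)\|\le1$ implies $P\ge0$ at the entry point.

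Suppose that there are examples with $\theta\to0$ and $P(0,0)<0$. Pass to a subsequence along which the parameters $\kappa$ converge, and denote their limit again by $\kappa$. Divide $P$ and $G$ by $D>0$.

By Lemma 3.3, $\Delta^{32}G\to0$ locally uniformly. By (3.2), the vector $(\Delta^jG(0,t))_{0\le j<32}$ solves a linear differential system with bounded coefficients, bounded initial data, and forcing tending to zero. Thus a subsequence of the functions $G$ converges locally uniformly on $\{k\ge0,t\ge0\}$. By (3.2), so does a further subsequence of the functions $P$.

Denote the limits by $P,G$, and put $x=\kappa-k+t$. They are not both zero, and they satisfy
$$\Delta^{32}G=0,\quad(\partial_t+\Delta)G=0,\quad\partial_tP=-xG,\quad\Delta P=(x-1)G.$$
In particular they are polynomials. Moreover, $P(0,0)\le0$, and Lemma 3.3 shows that $P\ge0$ for $t\ge2$.

Since $(\partial_t+\Delta)P=-G$, for every $h\ge2$ we have
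$$0\le\mathbb EP(k+N_h,t+h)=P(k,t)-hG(k,t).$$
Therefore $G\le0$ everywhere. Also $G(k,t)=\mathbb EG(k+N_h,t+h)$, so (3.11) gives
$$\Delta G(k,t)=\mathbb E\big[(N_h/h-1)G(k+N_h,t+h)\big].$$
The event $|N_h/h-1|\le\delta$ contributes at most $\delta|G(k,t)|$ in absolute value. Its complement contributes $o(1)$ as $h\to\infty$, because $G$ is a polynomial and Poisson tails are exponential. Hence $\Delta G=0$. It follows that, for constants $\gamma\ge0$ and $P_0$,
$$G=-\gamma,\qquad P=P_0+\tfrac\gamma2\big(x(x-1)+t\big).$$

Let $k^*=\lfloor\kappa\rfloor+1$. The point $(k^*,k^*-\kappa)$ is a limit of terminal points with phase $\pi$, so $P\ge0$ there. But
$$0\ge P(0,0)=P(k^*,k^*-\kappa)+\tfrac\gamma2(\kappa^2-k^*),$$
and $\kappa>\sqrt2$ implies $\kappa^2>k^*$. Thus $\gamma=P_0=0$, a contradiction. □

## 4. Existence and Convergence Theorems

Let $g_j\in\mathcal A(\beta_j,\iota_j)$ and $A_j\in\mathcal A(\beta_j',\tau_j)$, with angles $\theta_j$ and $\theta_j'$. Define
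$$\Lambda_j=\big|\iota_je^{i\theta_j}-\rho_j\tau_je^{-i\theta_j'}\big|,\qquad \theta_*=\min\{\theta(10/3),\arccos(9/10)\}.$$
Put $\Lambda_j^*=\Lambda_j$ if
$$\theta_j,\theta_j'\le\theta_*\quad\text{and}\quad\tfrac13\le\rho_j\tau_j/\iota_j\le3. \tag{4.1}$$
Otherwise, put $\Lambda_j^*=\Lambda_j\sec\big(\tfrac12\max\{\theta_j,\theta_j'\}\big)$. Finally, write
$$\Phi_j=(I+\rho_jM_j)^{-1}(g_j-\rho_jA_j),\qquad\Phi=\Phi_1\cdots\Phi_n.$$

**Theorem 4.1.** *In every real Banach space, $\operatorname{Lip}(g_j-\rho_jA_j)\le\Lambda_j^*$. If $\prod_j\Lambda_j^*<1$, then (2.2) has exactly one solution. Moreover, if $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$, and $\sum\|e_k\|<\infty$, then the sequences*
$$x_{1,k+1}=(1-\alpha_k)x_{1,k}+\alpha_k\Phi(x_{1,k})+e_k,\qquad x_{j,k}=\Phi_j\cdots\Phi_n(x_{1,k})\quad(j\ge2)$$
*converge strongly to it from every starting point.*

This iteration includes Algorithms 4.1–4.3 of [1], up to a shift of indices.

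*Proof.* Omit the index $j$. The segment from $\iota e^{i\theta}$ to $\rho\tau e^{-i\theta'}$ contains a real point $c\ge\min\{\beta,\rho\beta'\}>0$. Write
$$g-\rho A=c(I-\rho A/c)-c(I-g/c).$$
The Hilbert bounds for the two terms are the distances from $c$ to the endpoints, and their sum is $\Lambda$. Under (4.1), both $\iota/c$ and $\rho\tau/c$ are at most $10/3$, so Theorem 3.1(i) applies. Otherwise use Theorem 3.1(iii).

System (2.2) is equivalent to $x_j=\Phi_j(x_{j+1})$ for all $j$. The map $\Phi$ is a contraction with constant $\Lambda^*=\prod\Lambda_j^*$, and its fixed point $x_1$ determines the unique solution. Furthermore,
$$\|x_{1,k+1}-x_1\|\le\big(1-(1-\Lambda^*)\alpha_k\big)\|x_{1,k}-x_1\|+\|e_k\|.$$
Iterating this inequality gives $x_{1,k}\to x_1$. The other coordinates converge by continuity. □

*Remark 4.2.* One always has $\Lambda_j\le K_j$, so Theorem 4.1 contains the criterion (2.3) throughout the range (4.1). To see this, apply the inequality defining $c_q$, on a line, to the numbers $\cos t$ and $\operatorname{Re}(e^{it}w)$. Averaging in $t$ gives
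$$|1+w|^q\le1+q\operatorname{Re}w+c_q|w|^q\qquad(w\in\mathbb C).$$
Hence $K_j\ge|1-\iota_je^{i\theta_j}|+|1-\rho_j\tau_je^{-i\theta_j'}|\ge\Lambda_j$.

For $q=2$, each radicand in (2.3) is at least $1-1/c_2$. Thus (2.3) is impossible if $c_2\ge4/3$. In $L^p$, $p\ge2$, the best constant is $c_2=p-1$ [2].

The following consequence has an explicit constant.

**Corollary 4.3.** *Suppose that $\iota_j=\rho_j\tau_j=1$ and that all ratios $\iota_j/\beta_j$ and $\tau_j/\beta_j'$ are less than $2/\sqrt3$. Then the existence, uniqueness, and convergence conclusions of Theorem 4.1 hold in every real Banach space.*

*Proof.* Apply the strict form of Theorem 3.1(ii) with $m=6$ and $l=3$. Both $g_j-\frac{\sqrt3}2I$ and $\rho_jA_j-\frac{\sqrt3}2I$ have Lipschitz constant less than $1/2$. Hence each $\Phi_j$ is a contraction. □

## 5. Lower Bounds

**Theorem 5.1.** *Let $n$ be even, let the constants be independent of $j$, and suppose that $\Lambda_j=\Lambda\ge1$. Then some system (2.2) with these constants on the Euclidean plane has no solution. In particular, for such cycles the condition of Theorem 4.1 is optimal in the range (4.1), and $2/\sqrt3$ is optimal in Corollary 4.3.*

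*Proof.* Let $g_j$ and $A_j$ be multiplication by $\iota e^{\pm i\theta}$ and $\tau e^{\mp i\theta'}$, with alternating signs. Take $M_j=(\Lambda-1)\rho^{-1}I$. Consecutive maps $\Phi_j$ are inverse rotations, so $\Phi=I$. Adding a nonzero constant to $g_1$ makes $\Phi$ a nontrivial translation. For Corollary 4.3, take $\theta=\theta'=\pi/6$, which gives $\Lambda=1$. □

These examples satisfy the relaxed cocoercivity inequalities of Remark 2.2 with equality. We next show that neither restriction in Theorem 3.1(i) can be dropped.

**Theorem 5.2.** *In each of the following cases, there is a linear $T\in\mathcal A(\nu,L)$ on a $2$-uniformly smooth space of dimension at most four such that $\|I-\rho T\|>H(\rho)$:*

(i) *$\rho L>2+\sqrt2$ is fixed and $\theta>0$ is sufficiently small;*

(ii) *$\rho=2\nu/L^2$ and $L/\nu$ is sufficiently large.*

*Proof.* Normalize $L=1$ and keep $b,s,z_0,\phi,\psi,W_{k,t},\ell_\phi$ from Section 3. Call $(k,t)$ a *node* if $\psi\in\pi\mathbb Z$. Put $\bar k=\rho^2/H(\rho)^2$ and $\bar t=\rho/H(\rho)^2$, so that
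$$e^{i\phi}\ell_\phi'=\bar k/z_0-\bar t.$$
We first show that it is enough to find a real functional $F(f)=p_1f(1)-p_2f(b)$, numbers $\gamma_1,\gamma_2>0$, and $c\in\mathbb R$ such that
$$\begin{aligned}
N(k,t)&:=\cos\psi\,F(W_{k,t})-\gamma_1k-\gamma_2t+c\le0\quad\text{at all nodes},\\
N_0&:=F(\ell_\phi)-\gamma_1\bar k-\gamma_2\bar t+c>0.
\end{aligned}\tag{5.1}$$

Choose $\omega\in\mathbb C$ with $\operatorname{Re}(\omega/z_0)=-\gamma_1$ and $\operatorname{Re}\omega=\gamma_2$. For small $\epsilon>0$, define
$$F_\epsilon(f)=\operatorname{Re}\big[e^{i\phi}f(z_0+\epsilon\omega)\big]+\epsilon F(f).$$
Then $F_\epsilon(\ell_\phi)=1+\epsilon(N_0-c)$. Outside a fixed bounded set of pairs $(k,t)$,
$$|F_\epsilon(W_{k,t})|\le e^{-\epsilon(\gamma_1k/2+\gamma_2t)}+\epsilon(|p_1|+|p_2|)\le1-c\epsilon.$$
On that bounded set, $|F_0(W_{k,t})|=|\cos\psi|$ equals $1$ only at nodes. At a node, the $\epsilon$-derivative of $|F_\epsilon(W_{k,t})|$ is $N(k,t)-c$. Uniform first-order expansion therefore gives
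$$\sup_{k,t}|F_\epsilon(W_{k,t})|\le1-c\epsilon+o(\epsilon)<F_\epsilon(\ell_\phi).$$

In the spirit of the extremal algebras of [7], give the real entire functions the seminorm
$$\|f\|=\sup_{k,t}|F_\epsilon(W_{k,t}f)|.$$
The quotient by its kernel has dimension at most four. Multiplication by $\zeta$ induces an operator $z$ with $\|W_{k,t}(z)\|\le1$. Since $\|\ell_\phi\|>\|1\|$, we have $\|\ell_\phi(z)\|>1$.

Replace $z$ by $(1-\delta)z+\delta\frac{1+b}2I$ with $\delta$ small. For some $h>0$, we then have
$$\|z\|<1,\qquad\|I-h(z-bI)\|<1,\qquad\|\ell_\phi(z)\|>1.$$
These inequalities survive a small change of norm. Every finite-dimensional norm can be approximated by norms of subspaces of spaces $\ell_p$, $2\le p<\infty$, and these are $2$-uniformly smooth. The first two inequalities imply $z\in\mathcal A(b,1)$. It remains to verify (5.1).

(i) As $\theta\to0$, we have $\bar k\to\rho^2/(\rho-1)^2<2$, and $\bar t$ stays bounded. Take $F=0$, $\gamma_1=1$, $c=2$, and a sufficiently small fixed $\gamma_2>0$. Then $N_0>0$, and nodes with $k\ge2$ satisfy $N\le0$. At a node with $k\le1$, the inequality $\phi+\theta<\pi$ forces $t\ge\phi/s\to\infty$. Hence $N<0$ there too.

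(ii) Here $b\to0$, $\phi=\pi-2\theta$, $\ell_\phi=1-2b\zeta$, $\bar k=4b^2$, and $\bar t=2b$. Two nodes are $(2,0)$ and $(0,t_0)$, where
$$t_0=\phi/s=2b+\tfrac43b^3+O(b^5).$$
Take $p_1=1$, $\gamma_1=0.01$, and $\gamma_2=0.99$. Determine $p_2,c$ by requiring $N=0$ at these two nodes:
$$e^{-t_0(1-b)}-p_2-\gamma_2t_0+c=0,\qquad-1+p_2b^2-2\gamma_1+c=0. \tag{5.2}$$
Thus $p_2\to2.02$ and $c\to1.02$.

Outside a fixed bounded set, $N<0$. A node with phase $m\pi$ satisfies
$$st=(k-2m)\tfrac\pi2+(2-k)\tfrac\phi2.$$
Each remaining node in the bounded set therefore has either $k\ge1$ and $t\ge\pi/2-o(1)$, or $k=0$ and $t\ge\pi-o(1)$. In these two cases, respectively,
$$N\le e^{-\pi/2}+1.02-0.99\,\pi/2+o(1)<0,\qquad N\le3.04-0.99\,\pi+o(1)<0.$$

Finally, put $w=2b^2/(1+b^2)$. Subtract from $N_0$ the two expressions in (5.2), with weights $1-w$ and $w$. This eliminates $p_2$ and $c$, leaving
$$N_0=\big[1-2b+w-(1-w)e^{-t_0(1-b)}\big]-\gamma_1(4b^2-2w)-\gamma_2\big[2b-(1-w)t_0\big].$$
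Each square bracket is $\frac83b^3+O(b^4)$, and $4b^2-2w=O(b^4)$. Hence $N_0=\frac83(1-\gamma_2)b^3+O(b^4)>0$ for small $b$. □

This failure also affects solvability.

**Corollary 5.3.** *For some $n$, there is a system (2.2) in a $2$-uniformly smooth space of dimension at most four that has $\Lambda_j<1$ for every $j$ and has no solution.*

*Proof.* By Theorem 5.2(ii) and continuity, choose $T$, a step $0<\rho<2\nu/L^2$, and a unit vector $v$ such that $u=v-\rho Tv$ has norm greater than $1$. The dimension is at least two, since (3.1) holds on a line. Choose unit vectors $v_1=v,\dots,v_n=u/\|u\|$ with consecutive distances $O(1/n)$. By $2$-uniform smoothness,
$$\langle v_{j+1},Jv_j\rangle\ge1-O(n^{-2}).$$

Let $M_j$ have domain $\mathbb Rv_j$ and constant value $\ker Jv_j$. It is $m$-accretive, with resolvent $x\mapsto\langle x,Jv_j\rangle v_j$. Take $g_j=I$ for all $j$, and $(A_n,\rho_n)=(T,\rho)$. For $j<n$, take $(A_j,\rho_j)=(I,r)$ with $0<r<1$. Then every $\Lambda_j<1$, and
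$$\Phi v=(1-r)^{n-1}\|u\|\prod_{j<n}\langle v_{j+1},Jv_j\rangle\;v.$$
For large $n$, we can choose $r$ so that $\Phi v=v$. After adding the constant $v$ to $g_1$, the map $\Phi$ has range in $\mathbb Rv$ and sends $tv$ to $(t+1)v$. It has no fixed point. □

## 6. An Application

Consider the inclusion $0\in Ax+Mx$, where $A\in\mathcal A(\nu,L)$ has angle $\theta$ and $M$ is $m$-accretive.

**Theorem 6.1.** *Suppose that $\theta\le\theta(2)$, or that $\theta=\pi/m$ for an integer $m\ge3$. In every real Banach space, and for every $0<\rho<2\nu/L^2$, the iteration*
$$x_{k+1}=(I+\rho M)^{-1}(x_k-\rho Ax_k)$$
*converges geometrically to the unique solution. If $\theta\le\theta(2)$, the error decreases at each step by at least the factor $H(\rho)$. The range of steps cannot be enlarged.*

*Proof.* The function $\rho\mapsto\operatorname{Lip}(I-\rho A)$ is convex. By Theorem 3.1, it is at most $1$ at $2\nu/L^2$. Lemma 2.3 and the identity
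$$I-\rho z=e^{-\rho z}-\int_0^\rho(\rho-t)z^2e^{-tz}\,dt$$
bound it by $e^{-\rho\nu}+\rho^2L^2/2$, which is less than $1$ for small $\rho>0$. It is therefore less than $1$ throughout the stated interval, and the contraction principle applies. The factor $H(\rho)$ comes from Theorem 3.1(i).

For sharpness, take $M=0$ and let $A$ be multiplication by $Le^{i\theta}$ on the plane. If $\rho\ge2\nu/L^2$, the iteration does not converge to the solution from any nonzero point. □
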